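# THE OPTIMAL RATE OF GAUSS–SOUTHWELL DYNAMIC UPDATES FOR SPARSE FINE-TUNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dynamic sparse fine-tuning changes only $k$ of $d$ parameters between mask refreshes. GASDU does so by selecting the Top-$k$ gradient coordinates every $M$ steps. Its existing guarantee depends on a worst-step retention factor that can be zero, and assumes that the iterates stay in a Polyak–Łojasiewicz (PL) region. We remove both assumptions and determine the rate. For an $L$-smooth loss that is $\mu$-PL in an explicit ball, each window multiplies the optimality gap by at most
$$\exp\Big(-\frac kd\,\frac\mu L\,\big[1-(1-\gamma L)^{2M}\big]\Big),$$
for every $M$ and every stepsize $\gamma\le1/L$. The exponent is exact, including its leading constant, as $k/d\to0$. We then show that no method changing $k\le d/2$ coordinates per window improves on GASDU by more than a constant factor. The optimal number of windows for relative accuracy $\varepsilon$ is $\Theta\big(\frac dk\frac L\mu\log\frac1\varepsilon\big)$. The lower bound allows randomization, full gradients, and unlimited work inside each window, and it holds in dimension logarithmic in $L/\mu$.

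## 1 INTRODUCTION

Adapting a large language model by updating all of its weights is expensive. Selective fine-tuning reduces the cost by training a small set of coordinates, and dynamic variants revise that set as training proceeds. A revision requires a pass over the full gradient, so the number of revisions is a natural measure of cost.

GASDU (Anonymous) is a simple method of this kind. Its main theorem gives the per-step factor $1-\alpha_t\mu\gamma$, where $\alpha_t$ is the share of the squared gradient norm kept by the mask. A linear rate follows if $\inf_t\alpha_t>0$ and the iterates remain in the PL region. However, the infimum can vanish even for $f(W)=\frac L2\|W\|^2$: one step of size $1/L$ annihilates the masked gradient. The theorem also leaves open whether longer reuse, a better inner optimizer, or a better selection rule could save many refreshes.

We settle these questions in the worst case with three results.

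1. **A stronger convergence theorem** (Sections 4.1 and 4.2). We improve the per-step factor, bound a whole window using only its initial retention, and prove that the iterates stay in the PL region.
2. **The exact exponent** (Section 4.3). As $k/d\to0$, a convex quadratic attains our exponent over arbitrarily many windows, uniformly in $M$, $\gamma$ and $L/\mu$.
3. **Optimality among all sparse methods** (Section 4.3). Even a method that sees the loss and its full gradient on the entire active subspace needs as many windows as GASDU, up to an absolute constant.

## 2 RELATED WORK

Earlier results fall into three groups. *Dense PL rates* begin with Polyak (1963) and were sharpened by Abbaszadehpeivasti et al. (2023). Cortild & Ketels (2026) obtained the exact factor $(1-\mu\gamma)^2$ for gradient descent with $\gamma\le1/L$. Our single-step estimate adapts their idea of ascending from the new iterate. Confining iterates through a path-length bound is also classical (Polyak, 1963; Liu et al., 2022).

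*Greedy coordinate rates* include the factor $1-k\mu/(dL)$ for $M=1$ and $\gamma=1/L$, along with refinements using coordinate-adapted constants (Nutini et al., 2015; Karimi et al., 2016; Csiba & Richtárik, 2017). He et al. (2024) and Lou et al. (2025) prove convergence with periodically refreshed masks or subspaces. Stich et al. (2017) give a quadratic on which greedy selection gains at most a factor of four over uniform sampling. Our exact example extends theirs with idle coordinates that remove this factor.

*Oracle lower bounds* include the $\Omega(\frac L\mu\log\frac1\varepsilon)$ bound of Yue et al. (2023), the closest predecessor of ours. It concerns deterministic methods with point queries, in dimension of order $\frac L\mu\log\frac1\varepsilon$. Bounds for compressed communication gain a further factor by limiting the information transmitted (Huang et al., 2022). Hidden descent paths are a standard source of low-dimensional hardness (Vavasis, 1993; Bubeck & Mikulincer, 2020), and recursive constructions for stationary points appear in arXiv:2612.42959. Revealing randomness one round at a time follows the approach of parallel lower bounds (Nemirovski, 1994).

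**Positioning of this work.** Our lower bound restricts only how a method moves. Gradients are complete, and each window permits infinitely many queries, so point-query and compression bounds do not apply. To our knowledge, neither the optimal refresh complexity nor the exact exponent under mask reuse was previously known.

## 3 METHOD

Identify the parameters with $W\in\mathbb R^d$ and write $g^{(t)}=\nabla f(W^{(t)})$. GASDU performs
$$W^{(t+1)}=W^{(t)}-\gamma\,\Lambda^{(t)}\odot g^{(t)},\qquad \Lambda^{(t)}=\mathrm{TopK}\big(g^{(M\lfloor t/M\rfloor)},k\big),\tag{1}$$
where TopK is the indicator of $k$ entries of largest magnitude, with ties broken arbitrarily. We index the steps so that refreshes occur at multiples of $M$. A *window* consists of the $M$ steps sharing a mask.

We compare (1) with the following class.

**Definition 3.1 ($k$-sparse method).** The method initially knows $f$ and $\nabla f$ at $W^{(0)}$. In each window, starting from its current point $W$, it

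1. chooses a set $I$ of at most $k$ coordinates;
2. receives $f$ and the full gradient $\nabla f$ at every point that agrees with $W$ outside $I$;
3. moves to any such point.

Its choices may be any measurable functions of its history and a random seed.

The class contains GASDU for all $M$ and $\gamma$. It also allows Adam on the active coordinates, error feedback, and exact global minimization over each block.

## 4 THEORETICAL ANALYSIS

Throughout, $f:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient, $f^*=\inf f>-\infty$, $0<\mu\le L$, and $0<\gamma\le1/L$. Set
$$\kappa=\frac L\mu,\qquad \Delta_t=f(W^{(t)})-f^*,\qquad c_m=1-(1-\gamma L)^{2m},\qquad \varphi(z)=1-\sqrt{1-z}.$$
Note that $z/2\le\varphi(z)\le z$ on $[0,1]$.

### 4.1 Convergence Analysis

The retention factor is $\alpha_t=\|\Lambda^{(t)}\odot g^{(t)}\|^2/\|g^{(t)}\|^2$, with $\alpha_t=1$ if $g^{(t)}=0$. Let $\alpha>0$ be any lower bound on its values at the *refresh steps*. The choice $\alpha=k/d$ is always valid.

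**Condition 4.1 (PL near the initialization).** The $\mu$-PL inequality $\|\nabla f(W)\|^2\ge2\mu(f(W)-f^*)$ holds on
$$\mathcal S=\{W:\ f(W)\le f(W^{(0)}),\ \|W-W^{(0)}\|\le\mathcal R\},\qquad \mathcal R=4\sqrt{\frac{(1+2M\gamma L)\Delta_0}{\alpha\mu}}.$$

**Theorem 4.2 (Convergence for Every Refresh Period).** *Under Condition 4.1, the iterates of (1) stay in $\mathcal S$ and converge to a global minimizer. For all $t,r\ge0$,*
$$\Delta_{t+1}\le\Big(1-\frac{\varphi(c_1\alpha_t)}{\kappa}\Big)^2\Delta_t,\tag{2}$$
$$\Delta_{(r+1)M}\le\Big(1-\frac{\varphi(c_M\alpha_{rM})}{\kappa M}\Big)^{2M}\Delta_{rM}.\tag{3}$$
*In particular,*
$$\Delta_{rM}\le\exp(-r\alpha c_M/\kappa)\,\Delta_0.\tag{4}$$

*Proof.* See Appendix A.1. □

The factor in (2) equals
$$1-\alpha_t\mu\gamma(2-\gamma L)-\kappa^{-1}(1-\kappa^{-1})\,\varphi(c_1\alpha_t)^2.$$
It is strictly smaller than the original factor $1-\alpha_t\mu\gamma$ whenever $\alpha_t>0$ and $\mu<L$. For $k=d$ it becomes the exact gradient descent factor $(1-\mu\gamma)^2$ of Cortild & Ketels (2026).

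### 4.2 Mask-Reuse Retention Analysis

The original bound on retention after $j$ reused steps is zero once $j\gamma L\ge2/\kappa$. Since an individual retention factor can vanish, we control a sum over the window instead.

**Theorem 4.3 (Cumulative Retention).** *If steps $t,\dots,t+m-1$ share a mask and have nonzero gradients, then*
$$\sum_{j=0}^{m-1}\varphi(c_1\alpha_{t+j})\ \ge\ \varphi(c_m\alpha_t).$$

*Proof.* See Appendix A.2. □

This estimate uses only smoothness and does not involve $\kappa$. It turns (2) into (3).

### 4.3 Optimality of the Rate

We first show that (4), with $\alpha=k/d$, has the correct leading constant.

**Theorem 4.4 (Exact Exponent of GASDU).** *Let $d/k$ exceed an absolute constant. For all $\mu,L,\gamma,M$ as above, there are an $L$-smooth, globally $\mu$-PL convex quadratic and a starting point with $\Delta_0>0$ such that, for every $r$,*
$$\Delta_{rM}=\exp\Big(-\big[1+O((k/d)^{1/3})\big]\,\frac{r\,k\,c_M}{d\,\kappa}\Big)\Delta_0.$$
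*The implied constant is absolute, and the selected masks do not depend on tie-breaking.*

*Proof.* See Appendix A.3. □

Changing the algorithm can improve only the constant.

**Theorem 4.5 (Lower Bound for All Sparse Methods).** *There are absolute constants $C,c>0$ with the following property. For $d\ge12$ and $\kappa\ge C$, there is a random function $f$ on $\mathbb R^d$ whose realizations are $L$-smooth and globally $\mu$-PL, with $\min f=0<f(0)$. For every $k\le d/2$, every $r\ge1$, and every $k$-sparse method started at $0$, with probability at least $1-Cr\kappa e^{-d}$, every point $W$ seen in the first $r$ windows satisfies*
$$f(W)\ \ge\ c\,\exp\Big(-\frac{C\,r\,k}{d\,\kappa}\Big)f(0).$$

*Proof.* See Appendix A.4. □

**Corollary 4.6 (Optimal Refresh Complexity).** *There is an absolute constant $C'$ such that the following holds for $\kappa\ge C'$, $\varepsilon\le1/C'$, $k\le d/2$, and $d\ge C'\log(\kappa\log\frac1\varepsilon)$. The least number of windows in which a $k$-sparse method can reach relative gap $\varepsilon$ with probability at least $1/2$, on every $L$-smooth $\mu$-PL function, is*
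$$\Theta\Big(\frac dk\,\kappa\log\frac1\varepsilon\Big).$$
*GASDU attains this order whenever $M\gamma L\ge1$.*

*Proof.* If $M\gamma L\ge1$, then $c_M\ge1-e^{-2}$, and (4) gives the upper bound. For the lower bound, take $r$ to be a sufficiently small constant multiple of $\frac dk\kappa\log\frac1\varepsilon$. The relative gap in Theorem 4.5 then exceeds $\varepsilon$, and the condition on $d$ gives $Cr\kappa e^{-d}<1/2$. By averaging, the method succeeds with probability below $1/2$ on some realization. □

**Overall Interpretation.** In the sparse regime, the worst-case benefit of reuse is the factor $c_M$. It grows linearly in $M$ at first and saturates near $M=1/(\gamma L)$. Beyond that point, no amount of work inside a window saves more than a constant factor in refreshes.

## 5 CONCLUSION

GASDU converges linearly for every refresh period, without any assumption on the retention of a reused mask. Its worst-case exponent per window is asymptotically $kc_M/(d\kappa)$, and its refresh complexity is optimal among all sparse methods. The upper bounds concern exact gradients. We do not claim that (2) and (3) are exact at intermediate retention levels, and the constants in Theorem 4.5 are large and unoptimized.

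## REFERENCES

H. Abbaszadehpeivasti, E. de Klerk, and M. Zamani. Conditions for linear convergence of the gradient method for non-convex optimization. *Optimization Letters*, 17:1105–1125, 2023.

Anonymous. GASDU: Gauss–Southwell dynamic update for efficient LLM fine-tuning. Manuscript under review.

S. Bubeck and D. Mikulincer. How to trap a gradient flow. In *COLT*, 2020.

D. Cortild and L. Ketels. Exact worst-case rates for (proximal) gradient descent under a Polyak–Łojasiewicz inequality. arXiv:2612.26582, 2026.

D. Csiba and P. Richtárik. Global convergence of arbitrary-block gradient methods for generalized Polyak–Łojasiewicz functions. arXiv:1709.03014, 2017.

*Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization.* arXiv:2612.42959.

Y. He, P. Li, Y. Hu, C. Chen, and K. Yuan. Subspace optimization for large language models with convergence guarantees. arXiv:2410.11289, 2024.

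X. Huang, Y. Chen, W. Yin, and K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. In *NeurIPS*, 2022.

H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. arXiv:1608.04636, 2016.

C. Liu, L. Zhu, and M. Belkin. Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. *Applied and Computational Harmonic Analysis*, 59:85–116, 2022.

Y. Lou, Z. Ye, and M. Chen. Parameter-efficient subspace optimization for LLM fine-tuning. arXiv:2512.02216, 2025.

A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10, 1994.

J. Nutini, M. Schmidt, I. Laradji, M. Friedlander, and H. Koepke. Coordinate descent converges faster with the Gauss–Southwell rule than random selection. In *ICML*, 2015.

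B. T. Polyak. Gradient methods for the minimisation of functionals. *USSR Computational Mathematics and Mathematical Physics*, 3:864–878, 1963.

S. U. Stich, A. Raj, and M. Jaggi. Approximate steepest coordinate descent. In *ICML*, 2017.

S. A. Vavasis. Black-box complexity of local minimization. *SIAM Journal on Optimization*, 3, 1993.

P. Yue, C. Fang, and Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. In *COLT*, 2023.

## A DEFINITIONS AND PROOFS

Write $h=\gamma L\in(0,1]$ and $\tilde g^{(t)}=\Lambda^{(t)}\odot g^{(t)}$. Balls $B(z,\rho)$ are closed, and matrix norms are operator norms. Other notation is local to each subsection.

### A.1 Convergence Analysis

An iterate with zero gap is stationary, and the bounds are trivial once it is reached. We may therefore assume that the gaps below are positive.

**Step 1: A first window estimate.** Smoothness gives
$$\Delta_{t+1}\le\Delta_t-\gamma(1-h/2)\|\tilde g^{(t)}\|^2,\qquad \|g^{(t+1)}-g^{(t)}\|\le h\|\tilde g^{(t)}\|.\tag{5}$$
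Within a window, it follows that $\|\tilde g^{(t+1)}\|\ge(1-h)\|\tilde g^{(t)}\|$. Put $D_r=\Delta_{rM}$ and $\omega=\alpha c_M/\kappa$. If $W^{(rM)}\in\mathcal S$, summing a geometric series yields
$$D_r-D_{r+1}\ge\frac{c_M}{2L}\|\tilde g^{(rM)}\|^2\ge\omega D_r.\tag{6}$$

**Step 2: Containment.** By Cauchy–Schwarz, (5) and (6), the path length of that window is at most
$$\sqrt{2M\gamma(D_r-D_{r+1})}\le\sqrt{\frac{2M\gamma}{\omega}}\,\frac{D_r-D_{r+1}}{\sqrt{D_r}}\le2\sqrt{\frac{2M\gamma}{\omega}}\big(\sqrt{D_r}-\sqrt{D_{r+1}}\big).$$
Since $c_M\ge2Mh/(1+2Mh)$, we have $2M\gamma/\omega\le(1+2Mh)/(\alpha\mu)$. Induction on $r$ and telescoping show that all iterates lie in $\mathcal S$ and that the total path length is at most $\mathcal R/2$. The iterates thus converge, and their limit is a minimizer by (6).

**Step 3: One step.** Write $W=W^{(t)}$, $W^+=W^{(t+1)}$, $g=g^{(t)}$ and $p=W-g/L$. For every $Z$, smoothness gives
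$$f(Z)\le f(W)-\frac{\|g\|^2}{2L}+\frac L2\|Z-p\|^2.$$
Hence $f\le f(W)$ on $B(p,\|g\|/L)$. Since $\|W^+-p\|=\sqrt{1-c_1\alpha_t}\,\|g\|/L$, this ball contains $B(W^+,s)$ for $s=\varphi(c_1\alpha_t)\|g\|/L$. The triangle inequality gives $s\le\|W^+-W\|\le\mathcal R/2$, so $B(W^+,s)\subseteq\mathcal S$.

Let $v=\sqrt{2(f-f^*)}$ and $0<\nu<\sqrt\mu$. Choose $Z$ maximizing $v(Z)-\nu\|Z-W^+\|$ on $B(W^+,s)$. Then $v(Z)>0$, and PL gives $\|\nabla v(Z)\|\ge\sqrt\mu>\nu$. So $Z$ cannot be an interior point, and
$$v(W)\ge v(Z)\ge v(W^+)+\nu s.$$
Letting $\nu\uparrow\sqrt\mu$ and using $\|g\|\ge\sqrt\mu\,v(W)$ proves (2).

**Step 4: One window.** Multiply (2) over a window, apply the arithmetic–geometric mean inequality, and use Theorem 4.3. This gives (3). Finally, $1-x\le e^{-x}$ and $2\varphi(z)\ge z$ give (4). □

### A.2 Mask-Reuse Retention Analysis

Let $a,a'$ be two consecutive retention factors for the same mask. Set
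$$A=\sqrt{1-a},\qquad H=\sqrt{1-h^2a},\qquad b=\sqrt{1-c_1a}.$$

**Step 1: Rotation of the gradient.** The angle between the first gradient and the active coordinate subspace is $\arcsin A$. By (5), the gradient turns by at most $\arcsin(h\sqrt a)$. These angles sum to at most $\pi/2$, so
$$\sqrt{1-a'}\le AH+ha.$$
The identity $(1-ha)^2-A^2H^2=a(1-h)^2$ gives $1-ha\ge AH$. Since $b^2=(1-ha)^2+A^2(1-H^2)$,
$$\big[1-ha+A(1-H)\big]^2-b^2=2A(1-H)(1-ha-AH)\ge0.$$
Therefore
$$\sqrt{1-a'}\le1-b+A.\tag{7}$$

**Step 2: Interpolation.** For every $c\in[0,1]$, we claim that
$$\sqrt{1-ca'}\le1-b+\sqrt{b^2-c(1-h)^2a}.$$
This is an equality at $c=0$, and it is (7) at $c=1$. The square of the left side is affine in $c$, while the square of the right side is concave. The claim follows. Equivalently,
$$\varphi(c_1a)+\varphi(ca')\ge\varphi\big([c_1+(1-h)^2c]\,a\big).$$
Since $c_m=c_1+(1-h)^2c_{m-1}$, induction on $m$ proves Theorem 4.3. □

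### A.3 Exact Exponent of GASDU

Rescale so that $L=1$, and let $D=\lfloor d/k\rfloor$. We construct a quadratic on $\mathbb R^D$ whose largest gradient entry is unique at every refresh of Top-1 GASDU. Summing $k$ identically initialized copies on disjoint coordinates then gives the required Top-$k$ example. The loss does not depend on the leftover coordinates.

**Step 1: The quadratic.** Set
$$w=\lfloor D^{1/3}\rfloor,\qquad s_0=1-(1-h)^M,\qquad \zeta=\big(1-\tfrac{s_0}2+\tfrac1w\big)^{-1},$$
$$v=(\mathbf 1_w,\zeta\mathbf 1_{D-w}),\qquad \sigma=\mu/\|v\|^2,\qquad \beta=1/w-\sigma\in(0,1/w).$$
Let $\Pi$ be the orthogonal projection onto zero-sum vectors supported on the first $w$ coordinates. Take $f(x)=\frac12x^\top Hx$ with $H=\Pi+\sigma vv^\top$. The nonzero eigenvalues of $H$ are $1$ and $\mu$, so $f$ is $1$-smooth and $\mu$-PL.

The possible gradients are exactly the vectors $(a,\zeta\bar a\mathbf 1)$, where $a\in\mathbb R^w$ has mean $\bar a$. The leading $w\times w$ block of $H$ is $I-\beta\mathbf 1\mathbf 1^\top$. A window on coordinate $i\le w$ thus moves it by $-sa_i$, where
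$$s=h\sum_{j<M}\big(1-h(1-\beta)\big)^j,\qquad s_0\le s<\frac{s_0}{1-\beta}.$$

**Step 2: A self-similar orbit.** Write $G_j(\lambda)=\sum_{i=0}^{j-1}\lambda^i$. Choose $\lambda\in(0,1)$ with
$$(1-\lambda+\beta s)G_w(\lambda)=s.$$
Such a value exists because the left side exceeds $s$ at $0$ and is below $s$ at $1$. Define $a_j=1-sG_{j-1}(\lambda)/G_w(\lambda)$ for $1\le j\le w+1$. Then $a_1=1$, $a_{w+1}=1-s$, and $a_{j+1}+\beta s=\lambda a_j$. In particular, $a_1>\dots>a_w>0$.

Let $a=(a_1,\dots,a_w)$. From $j/w\le G_j/G_w\le j/(w\lambda^w)$ we obtain
$$1-\frac{s}{2\lambda^w}\le\bar a\le1-\frac{s_0(w-1)}{2w}<\frac1\zeta.\tag{8}$$
Start at a point with gradient $(a,\zeta\bar a\mathbf 1)$. By (8), its unique largest entry is the first. After one window, the first $w$ entries are
$$a-se_1+\beta s\mathbf 1=\lambda(a_w,a_1,\dots,a_{w-1}).\tag{9}$$
The whole gradient has been scaled by $\lambda$ and permuted by a symmetry of $H$. The pattern therefore repeats. Since $f=\frac12\nabla f^\top H^\dagger\nabla f$, we get $\Delta_{rM}=\lambda^{2r}\Delta_0$.

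**Step 3: The exponent.** Averaging the entries of (9) gives $(1-\lambda)\bar a=s\sigma$. Since $\bar a\ge1/w$ and $\sigma=O(1/D)$, we have $\lambda^w=1-O(w^2/D)=1-O(1/w)$. Use this in (8). Up to factors $1+O(1/w)$, the quantities $s$, $\bar a$ and $\sigma$ then equal $s_0$, $1-s_0/2$ and $\mu(1-s_0/2)^2/D$, respectively. Hence
$$2\log\frac1\lambda=\big(1+O(1/w)\big)\frac{\mu s_0(2-s_0)}D=\big(1+O(1/w)\big)\frac{\mu c_M}D.\qquad\square$$

### A.4 Lower Bound for All Sparse Methods

We build a loss whose descent path runs through nested random balls. Changing half of the coordinates will almost never expose more than the next piece of this path.

Fix $K=2^{20}$ and an integer $n\ge1$. Put $R=K^n$, $N=R^2$ and $\ell_p=K^{-p}$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants, which may involve $K$. Write points as $(\tau,y)\in\mathbb R\times\mathbb R^{d-1}$. We call $\tau$ *time*, although the method may change it like any other coordinate.

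Let $\eta$ equal $0$ on $(-\infty,0]$, $1$ on $[1,\infty)$, and $(1+e^{1/s-1/(1-s)})^{-1}$ on $(0,1)$. It is smooth and satisfies $\eta'\ge\eta(1-\eta)$. Set $\chi(s)=1-\eta(2s-1)$, so that $|\chi'|\ge\chi(1-\chi)$.

A *well* with depth $a\ge0$, center $z$ and radius $\rho$ is the function $a\chi(\|y-z\|/\rho)$. It equals $a$ on its *inner ball* $B(z,\rho/2)$ and vanishes outside $B(z,\rho)$.

**Step 1: A random tree.** Each node $v$ has a center $z_v$ and a radius $\rho_v$. The top node $o_0$ has center $0$ and radius $R$. An internal node $v$ has $K^2+1$ ordered children. Each has radius $\rho_v/K$ and center $z_v+\rho_v\xi/4$, with its own independent $\xi$ uniform in the unit ball of $\mathbb R^{d-1}$. The ball of every proper descendant of $v$ lies in the interior of the inner ball of $v$.

The last child of $o_p$ is called $o_{p+1}$, and all the $o_p$ are internal. *Phase $p$* consists of the subtree of $o_p$ with the subtree of $o_{p+1}$ removed. A node of phase $p$ other than $o_p$ is a leaf exactly when it is a last child or has radius $\ell_p$. Since $o_p$ has radius $\ell_pR$, all phases have the same finite shape.

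**Step 2: A schedule of wells.** We maintain one moving well, the *core*, and several stationary wells. At time $0$ there is only the core, with center $0$, radius $R$ and depth $N$. Its depth increases at rate $2$, in addition to the changes below. Run $\mathrm{Visit}(o_0)$, where $\mathrm{Visit}(v)$ does the following for an internal node $v$ of phase $p$.

- **Split.** Instantly divide the core into two wells with its current center $z_v$ and radius $\rho_v$. The new core has depth $\rho_v^2/\ell_p$. The remaining depth forms the stationary well of $v$.
- **Move.** For each child $v'$ in order, spend time $\rho_v$ interpolating the core's center and radius to $(z_{v'},\rho_{v'})$, with weight $\eta(\text{elapsed time}/\rho_v)$. Then run $\mathrm{Visit}(v')$ if $v'$ is internal.
- **Merge.** Spend time $\rho_v$ transferring all the depth of the stationary well of $v$ to the core, with the same interpolation weight.

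The nodes $o_p$ never reach their Merge. All times, depths and radii are deterministic; only the centers are random.

A completed visit at radius $\ell_pK^m$ lasts $\ell_pD_m$, where
$$D_0=0,\qquad D_m=K^2D_{m-1}+(K^2+2)K^m.$$
Thus $D_m\asymp K^{2m}$ for $m\ge1$, and phase $p$ lasts $\ell_p(D_n-R)$. The schedule fills an interval $[0,T)$ with $T\asymp N$, and phase $p$ starts at time $T-\ell_pT$. Each phase performs the same number $J$ of moves, with $N\le J\lesssim N$.

During a move of $v$, the core's depth is $\rho_v^2/\ell_p$ plus twice the time since the split of $v$. This is $O(\rho_v^2/\ell_p)$. Applying the same formula to the parent shows that the depth arriving at the split of $v$ lies between $\rho_v^2/\ell_p$ and $O(\rho_v^2/\ell_p)$. Every split is therefore valid. During the moves and merge of $v$, the core satisfies
$$\rho_v/K^2\le\rho\le\rho_v,\qquad \rho_v^2/\ell_p\le a\lesssim\rho_v^2/\ell_p.\tag{10}$$

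To extend the schedule to all times, let $A(\tau)=N+2\int_0^\tau\eta(1+s)\,ds$. For $\tau\le0$, keep only the initial core, with depth $A(\tau)$. For $\tau\ge T$, keep only the stationary wells of the $o_p$, and multiply the depth of the $p$-th by
$$1-\eta\Big(\frac{\tau-T}{\ell_pN}-1\Big).$$
These wells fade out over the disjoint intervals $[T+\ell_pN,\,T+2\ell_pN]$.

With $P(y)=\int_0^{\|y\|}(1-\chi(s/R))\,ds$, define
$$u(\tau,y)=T-\tau+A(\tau)+P(y)-\sum_{\text{wells at time }\tau}a\,\chi(\|y-z\|/\rho).\tag{11}$$
For $\tau\le T$ the depths sum to $A(\tau)$, so
$$u=T-\tau+P+\sum a(1-\chi)\ \ge\ T-\tau.\tag{12}$$
Let $x^*=(T,\lim_p z_{o_p})$. The function $u$ is smooth away from $x^*$. Indeed, splits leave the sum unchanged, $\eta$ is flat at its endpoints, and only finitely many wells matter near any other point. For $\tau\ge T$, we have $\partial_\tau u\ge1$ away from $x^*$. In particular, $u\ge0$ everywhere.

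**Step 3: Away from $x^*$, $\|\nabla u\|\gtrsim1$.** We have just shown this for $\tau\ge T$. For $\tau<T$, let $(a,z,\rho)$ describe the core and put $\psi=1-\chi(\|y-z\|/\rho)$.

If $\tau\le0$, then $\partial_\tau u=-1+A'\psi$ with $0\le A'\le2$, while $\|\nabla_yu\|\ge\|\nabla P\|=\psi$. Hence $|\partial_\tau u|+2\|\nabla_yu\|\ge1$.

Now let $\tau$ belong to a move or merge of a node $v$ of phase $p$. By (10),
$$G:=\|a\nabla_y\psi\|\ge\frac{\rho_v}{\ell_p}\psi(1-\psi)\ge\psi(1-\psi).$$
The center $z$ lies in the inner ball of every stationary well. In (12), the $y$-gradient contributed by the stationary well of a node $v'$ is a nonnegative multiple of $y-z_{v'}$. It vanishes unless $\|y-z_{v'}\|\ge\rho_{v'}/2$, and in that case $\langle y-z_{v'},y-z\rangle\ge0$. The same reasoning applies to $P$. Consequently $\|\nabla_yu\|\ge G$.

During a move, the core's center and radius change at bounded speed, so
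$$\partial_\tau u=2\psi-1+O(G).\tag{13}$$
During a merge, $\partial_\tau u=2\psi-1+b(\psi-\psi_v)$. Here $0\le b\lesssim\rho_v/\ell_p$ is the transfer rate and $\psi_v=1-\chi(\|y-z_v\|/\rho_v)$. The core's ball lies in the inner ball of $v$, so $\psi_v=0$ whenever $\psi<1$. If $\psi\ge3/4$, then $\partial_\tau u\ge1/2$. Otherwise $b\psi\lesssim G$, and (13) holds again.

Wherever (13) holds, $\|\nabla u\|\gtrsim|2\psi-1|+\psi(1-\psi)\ge1/4$.

**Step 4: Upper bounds on the derivatives.** By (10) and the prescribed durations, a well of phase $p$ satisfies, between splits,
$$a\lesssim\frac{\rho^2}{\ell_p},\quad |a'|\lesssim\frac\rho{\ell_p},\quad |a''|\lesssim\frac1{\ell_p},\quad \|z'\|+|\rho'|\lesssim1,\quad \|z''\|+|\rho''|\lesssim\frac1\rho.$$
Here the core belongs to the current phase, and negative times count as phase $0$. By the chain rule, the well's gradient in $(\tau,y)$ is $O(\rho/\ell_p)=O(R)$ and its Hessian is $O(1/\ell_p)$. These bounds do not depend on $d$.

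The shells $\{\rho/2\le\|y-z\|\le\rho\}$ of coexisting stationary wells are disjoint. At any point, at most three wells therefore have nonzero derivatives: the core, a well that is merging or fading, and one other. The remaining terms of (11) have bounded first and second derivatives.

For $p\ge1$, all wells of phase $p$ are supported in
$$\mathcal U_p=[T-\ell_pT,\ T+2\ell_pN]\times B(z_{o_p},\ell_pR).$$
On this set, $P=0$ and the wells of $o_0,\dots,o_{p-1}$ equal their constant depths $a_{o_j}$. Thus
$$u\le T-\tau+A(\tau)-\sum_{j<p}a_{o_j}.$$
The right side is $O(\ell_pN)$ at the start of phase $p$ and has slope $1$ in $\tau$. Hence $u\lesssim\ell_pN$ on $\mathcal U_p$. It follows that $u$ is continuous at $x^*$, that $u(x^*)=0$, and that elsewhere
$$\|\nabla u\|^2+\min(u,T)\,\|\nabla^2u\|\lesssim N.\tag{14}$$

**Step 5: The loss.** Let $\mathcal C=[-1,T+2N]\times B(0,R)$ and $Q=\operatorname{dist}(\cdot,\mathcal C)^2$. Define
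$$F=\Phi(u)+Q,\qquad \Phi(s)=\int_0^s\min(s',T)\,ds'.$$
Then $F\ge0$, $F(x^*)=0$ and $F(0)=T^2/2$. By (14), the field $\min(u,T)\nabla u$ is locally $O(N)$-Lipschitz away from $x^*$ and tends to zero there. Since $Q$ is $2$-smooth, $F$ is $C_1N$-smooth on $\mathbb R^d$ for an absolute constant $C_1$.

We have $\partial_\tau u=-1$ for $\tau<-1$, $\partial_\tau u=1$ for $\tau>T+2N$, and $\nabla_yu=y/\|y\|$ for $\|y\|>R$. Hence $\langle\nabla u,\nabla Q\rangle\ge0$. Step 3 and $\|\nabla Q\|^2=4Q$ give
$$\|\nabla F\|^2\gtrsim\min(u,T)^2+Q.$$
Also, (11) gives $u\lesssim T+\sqrt Q$, and therefore $F\le u\min(u,T)+Q\lesssim\min(u,T)^2+Q$. So $F$ is globally $\mu_0$-PL for an absolute constant $\mu_0>0$.

For $\kappa\ge C_1K^2/\mu_0$, choose the largest $n$ with $C_1N/\mu_0\le\kappa$. Then $N\asymp\kappa$, and $f=(\mu/\mu_0)F$ is $L$-smooth and $\mu$-PL.

**Step 6: Future moves are hidden.** Number the moves chronologically from $1$. Let move $i$ end at the node with center $z_i$, radius $\rho_i$ and random vector $\xi_i$. Let $\mathcal T_i\subset\mathbb R^{d-1}$ be the union of the core's balls during that move.

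*Claim.* If $Y$ is a fixed union of at most $2^d$ affine subspaces of dimension at most $d/2$, then for $i\ge2$,
$$\Pr(\mathcal T_i\cap Y\ne\emptyset\mid\xi_1,\dots,\xi_{i-2})\le e^{-d}.\tag{15}$$

The balls in question have centers $z(\theta)=(1-\theta)z_{i-1}+\theta z_i$ and radii $\rho(\theta)=(1-\theta)\rho_{i-1}+\theta\rho_i$, for $\theta\in[0,1]$. Both $\|z_i-z_{i-1}\|$ and $|\rho_i-\rho_{i-1}|$ are at most $K\rho_i$, while $\rho(\theta)\ge\rho_i/K$. Thus $\mathcal T_i$ is covered by the $K^2+1$ balls $B(z(\theta),2\rho(\theta))$ with $\theta\in\{0,K^{-2},\dots,1\}$.

Fix one such $\theta$. The center $z(\theta)$ is a linear combination of the $\xi_j$ with deterministic nonnegative coefficients. The coefficients of $\xi_{i-1}$ and $\xi_i$ are at least $(1-\theta)K\rho_{i-1}/4$ and $\theta K\rho_i/4$. One of them is therefore at least $K\rho(\theta)/8$. Condition on all the other vectors. For the ball to meet a given subspace, the remaining vector must lie within $\delta=16/K$ of a fixed affine subspace of dimension $m\le d/2$.

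The corresponding part of the unit ball is contained in the product of an $m$-dimensional unit ball and a $(d-1-m)$-dimensional ball of radius $\delta$. A product of two unit balls lies in a ball of radius $\sqrt2$. Comparing volumes bounds the probability by $2^{d/2}\delta^{d/2-1}$. For $d\ge12$, a union bound now gives
$$(K^2+1)\,2^{3d/2}(16/K)^{d/2-1}\le K^3(128/K)^{d/2}\le(128/\sqrt K)^{d/2}\le e^{-d}.$$
This proves the claim.

Put $\mathcal T_{>j}=\bigcup_{i>j}\mathcal T_i$. One of the moves $j+1,\dots,j+J$ ends at some $o_p$, whose ball contains all later moves. So $\mathcal T_{>j}$ is the union of these $J$ compact sets alone. Every well whose center involves some $\xi_i$ with $i>j$ is supported in $\mathcal T_{>j}$. Consequently, two instances sharing $\xi_1,\dots,\xi_j$ have the same value and gradient at $(\tau,y)$ whenever $y$ avoids both of their sets $\mathcal T_{>j}$.

**Step 7: A stronger oracle.** On a query $x\in\mathbb R^d$, let an oracle return $f$ and $\nabla f$ at all points that differ from $x$ in at most $d/2$ coordinates. The projection $Y(x)$ of this set onto the $y$-coordinates has the form required in (15).

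Consider any randomized algorithm making $E$ such queries. In an auxiliary run, answer query $j$ using an instance built from the true $\xi_1,\dots,\xi_j$ and fresh independent copies of all later vectors. On inconsistent histories, let the algorithm query $0$. The $j$-th query $x_j$ then depends only on the seed, $\xi_1,\dots,\xi_{j-1}$, and earlier copies.

Hence (15) applies to $Y(x_j)$ for every $i>j$, both in the true instance and in the $j$-th auxiliary instance. With probability at least $1-2EJe^{-d}$, each $Y(x_j)$ avoids both sets $\mathcal T_{>j}$. On this event all auxiliary answers are true answers, so the auxiliary and true runs coincide by induction. Every point $(\tau,y)$ seen then has $y\notin\mathcal T_{>E}$.

Let $\tau_E$ be the starting time of move $E+1$, and fix such a $y$. For $\tau\le\tau_E$, (12) gives $u\ge T-\tau_E$. After $\tau_E$, the only wells affecting $y$ are stationary and have nonincreasing depths, so $\partial_\tau u\ge1$. Thus $u\ge T-\tau_E$ for every $\tau$.

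Move $E+1$ belongs to phase $p=\lfloor E/J\rfloor$, so $T-\tau_E\ge\ell_{p+1}T$. Every point seen therefore satisfies
$$f\ \ge\ \ell_{p+1}^2f(0)\ \ge\ K^{-2-2E/N}f(0).\tag{16}$$

**Step 8: Sparse methods.** One query at the current point simulates $\lfloor d/(2k)\rfloor\ge d/(4k)$ consecutive windows of a $k$-sparse method, because these windows together involve at most $d/2$ coordinates. Thus $r$ windows can be simulated with $E\le\min\{r,\,1+4rk/d\}$ queries. Substituting this into (16) and the probability bound, and using $J\asymp N\asymp\kappa$, proves Theorem 4.5. □
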